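# The price of positive definiteness in high-dimensional linear hypothesis tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized tests of a linear hypothesis replace the inverse sample covariance matrix by a nonnegative definite matrix $f(\widehat\Sigma_p)$. We ask how much power the requirement $f\ge0$ costs when $p/n\to\gamma$. The answer changes abruptly at $\gamma=1$. For $\gamma\le1$, the best nonnegative shrinker has at least one ninth of the efficiency of the best shrinker of arbitrary sign, whatever the population spectrum and the spectral profile of the alternative. For every $\gamma>1$ the loss is unbounded, and its worst value over spectra with condition number $K$ has exact order $\sqrt{(\gamma-1)K}$. In a Gaussian model with proportionally many strong factors, the loss is shared by every test with a convex symmetric acceptance region. We find the maximin power of these tests and show that a difference of two ridge resolvents exceeds it. Indefinite shrinkers can also be made asymptotically unbiased at no cost in efficiency.

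## 1 Introduction

Consider a $p\times N$ data matrix
$$\mathbf Y=BX+\Sigma_p^{1/2}\mathbf Z,$$
where $X$ is a $k\times N$ design of full rank and $\mathbf Z$ has i.i.d. standardized entries. The hypothesis is $H_0:BC=0$, for a $k\times q$ matrix $C$ of rank $q$. Put $n=N-k$, let $\widehat\Sigma_p$ be the residual covariance matrix, and let
$$\mathbf U=\mathbf YX^T(XX^T)^{-1}C\,[C^T(XX^T)^{-1}C]^{-1/2}.$$
Li, Aue and Paul (2020), hereafter LAP, base their tests on
$$\mathbf M(f)=n^{-1}\mathbf U^Tf(\widehat\Sigma_p)\mathbf U,$$
where $f$ is an analytic shrinkage function. Their limit theory allows $f$ to change sign, but the ridge and higher-order regularizers from which they select $f$ are positive.

There are two good reasons for positivity. The matrix $f(\widehat\Sigma_p)$ stands in for a precision matrix. Also, $f\ge0$ makes the acceptance region of the trace test convex in $\mathbf U$, which is the classical route to monotone power (Anderson, 1955; Das Gupta, Anderson and Mudholkar, 1964). This paper asks how large the resulting loss of power can be.

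Nonnegative weights are used by Bai and Saranadasa (1996), by Chen et al. (2011), and in the Ledoit–Wolf plug-in test of Robinson et al. (2022). For $\gamma<1$, Robinson and Latimer (2025) obtain a power-optimal shrinker by solving a singular integral equation. Negative weights occur in the noise-reduction method of Aoshima and Yata (2018).

The closest work is Wang (2026), to which the observation that positivity can cost power is due. It treats two Gaussian samples with $n=o(p)$ and $r=o(n)$ spikes, and finds the maximin power of tests based on one nonnegative quadratic form. There is a strict loss when $rp/n^2$ has a positive limit, and negative weights remove it when $r=o(\sqrt n)$. Those results concern spiked models and single quadratic forms, and they do not cover $p\asymp n$.

We work with $p\asymp n$, and our contributions are as follows.

- (a) We bound the loss for all population spectra and all spectral profiles of the alternative. The bound is an absolute constant for $\gamma\le1$.
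- (b) We show that the loss is unbounded for every $\gamma>1$, and find its exact order in the condition number.
- (c) We construct indefinite shrinkers that are asymptotically unbiased and arbitrarily close to fully efficient.
- (d) In a model with $r\asymp n$ factors, we show that the loss affects all convex tests, whether or not they are quadratic or rotation-invariant.

Section 2 contains the efficiency bounds, Section 3 the unbiased shrinkers, and Section 4 the result on convex tests. Section 5 gives numerical values. All proofs are in the Appendix.

## 2 Asymptotic theory

Sections 2 and 3 use Conditions C1–C6 of LAP. In brief, the errors have four moments, $k$ and $q$ are fixed, the design is bounded and nondegenerate, and $\|\Sigma_p\|$ is bounded. The ratio $p/n$ and the spectral distribution of $\Sigma_p$ converge, at rate $o(n^{-1/2})$, to $\gamma\in(0,\infty)$ and a law $L$. We also assume that $L$ is supported in $[\tau_-,\tau_+]\subset(0,\infty)$.

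Shrinkers are real analytic near $\mathcal X=[0,\limsup\|\Sigma_p\|(1+\sqrt\gamma)^2]$, and contours enclose $\mathcal X$.

### 2.1 Preliminaries on random matrix theory

Put $\nu=\gamma L$. Let $F$ be the limiting spectral law of the $n\times n$ companion of $\widehat\Sigma_p$, let $w(z)=\int(x-z)^{-1}dF(x)$, and put $s=-1/w$. For $z\in\mathbb C^+$, $s(z)$ is the unique solution in $\mathbb C^+$ of
$$z=s-s\int\frac{\tau}{\tau-s}\,d\nu(\tau).\tag{2.1}$$
The function $\Theta$ of LAP is $\Theta(z)=s(z)/z$. By Silverstein and Choi (1995), $w$ extends continuously to $\mathbb R\setminus\{0\}$, where $F$ has density $\operatorname{Im}w/\pi$.

For $\lambda>0$ write $s_\lambda=-s(-\lambda)$ and $\Theta_\lambda=s_\lambda/\lambda$, and let $s_0=\lim_{\lambda\downarrow0}s_\lambda$. If $\gamma\le1$, then $s_0=0$. If $\gamma>1$, then $0\notin\operatorname{supp}F$, and $s_0>0$ solves $\int\tau(\tau+s_0)^{-1}d\nu=1$.

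On $\mathcal O=\{x>0:\operatorname{Im}s(x)>0\}$ define
$$\sigma(dx)=|s(x)|^2F(dx),\qquad \omega(x)=\frac{|s(x)|^2}{x}.$$
The function $\omega$ is the oracle covariance shrinker of Ledoit and Péché (2011). A *ridge sum* is a finite real combination of the functions $(x+\lambda)^{-1}$, $\lambda>0$.

### 2.2 Asymptotic efficiency

Let $g\ge0$ be continuous and not $\nu$-a.e. zero. Consider the local alternatives
$$BC=n^{-1/4}p^{-1/2}g(\Sigma_p)^{1/2}\mathcal V\mathcal S^T$$
of LAP, where $\mathcal V$ has independent standardized entries and $\mathcal S$ is fixed. Their three canonical priors are $g=1,\tau,\tau^2$.

By Theorem 2.4 of LAP, the level-$\alpha$ Lawley–Hotelling test based on $\operatorname{tr}\mathbf M(f)$ has limiting power $\Phi\{-\xi_\alpha+c_0D_g(f)/V(f)^{1/2}\}$. Here $\xi_\alpha=\Phi^{-1}(1-\alpha)$, the constant $c_0>0$ does not depend on $f$, $V(f)=V(f,f)$, and
$$D_g(f)=\frac{-1}{2\pi i}\oint f(z)\Theta(z)\int\frac{g(\tau)\,d\nu(\tau)}{\tau-s(z)}\,dz,$$
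$$V(f_1,f_2)=\frac1{(2\pi i)^2}\oint\!\!\oint f_1(z_1)f_2(z_2)\Theta(z_1)\Theta(z_2)\Big\{\frac{s(z_1)-s(z_2)}{z_1-z_2}-1\Big\}dz_1dz_2 .$$
When $V(f)>0$, the *efficiency* of $f$ is $e_g(f)=\max\{D_g(f),0\}^2/V(f)$. We compare
$$I(g)=\sup_fe_g(f)\qquad\text{with}\qquad I_+(g)=\sup_{f\ge0\text{ on }\mathcal X}e_g(f).$$
To match the power of the best signed shrinker, a nonnegative one needs a squared signal that is larger by the factor $(I/I_+)^{1/2}$.

Define
$$\mathcal Tf(x)=\frac{-1}{2\pi i}\oint\frac{f(z)\Theta(z)}{x-z}\,dz,\qquad\varphi_g(x)=\int\frac{g(\tau)\,d\nu(\tau)}{|\tau-s(x)|^2}.$$

**Lemma 2.1.** *We have $V(f_1,f_2)=\int\mathcal Tf_1\,\mathcal Tf_2\,d\sigma$ and $D_g(f)=\int\mathcal Tf\,\varphi_g\,d\sigma$. The map $\mathcal T$ sends $(x+\lambda)^{-1}$ to $\Theta_\lambda(x+\lambda)^{-1}$. Consequently $I(g)=\int\varphi_g^2\,d\sigma$.*

The lemma solves an unconstrained problem of the type considered by Robinson and Latimer (2025), and serves here as a tool.

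### 2.3 The cost of nonnegativity

For $\gamma>1$ put
$$\mathcal B=(\gamma-1)\frac b{1-b},\qquad b=\int\frac{\tau^2\,d\nu}{(\tau+s_0)^2}.$$
If $P$ projects onto the null space of $\widehat\Sigma_p$, then for Gaussian data $\mathcal B$ is the limit of $(p-n)\operatorname{tr}(P\Sigma_p)^2/(\operatorname{tr}P\Sigma_p)^2$. It measures how far $\Sigma_p$ is from spherical on the directions that the residuals miss.

**Theorem 2.1.** *For every $L$ and every $g$,*
$$\frac{I(g)}{I_+(g)}\le\begin{cases}\min\{9,\ (1-\gamma)^{-1}\},&\gamma\le1,\\[2pt] 9+\mathcal B,&\gamma>1.\end{cases}$$

Let $\Pi(\gamma,K)$ be the supremum of $I(g)/I_+(g)$ over all $g$ and all $L$ with $\tau_+/\tau_-\le K$. Put $\Pi(\gamma)=\sup_K\Pi(\gamma,K)$.

**Theorem 2.2.** *(a) If $\gamma\le1$, then*
$$1+(1-\sqrt{1-\gamma})^2\le\Pi(\gamma)\le\min\{9,(1-\gamma)^{-1}\}.$$
*(b) If $\gamma>1$, then $\Pi(\gamma)=\infty$. More precisely,*
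$$\Pi(\gamma,K)\le10+\tfrac12\sqrt{(\gamma-1)K},\qquad\liminf_{K\to\infty}\frac{\Pi(\gamma,K)}{\sqrt{(\gamma-1)K}}>0.24 .$$
*Both lower bounds hold already for the isotropic prior $g=1$.*

**Remark 2.1.** The worst-case ratio lies between 2 and 9 at $\gamma=1$ and is infinite immediately to the right. Part (a) also shows that for every $\gamma<1$ there are spectra for which no nonnegative shrinker is optimal. We have not determined the exact value of $\Pi(\gamma)$ for $\gamma\le1$.

## 3 Signed ridge regularizers

An indefinite weight matrix might be expected to produce a biased test. Lemma 2.1 shows how to avoid this: impose positivity on $\mathcal Tf$ instead of $f$. For a ridge sum $\varphi(x)=\sum_jc_j(x+\lambda_j)^{-1}$, define its *signed companion*
$$\varphi^\sharp(x)=\sum_j\frac{c_j}{\Theta_{\lambda_j}(x+\lambda_j)},\qquad\text{so that}\quad\mathcal T\varphi^\sharp=\varphi .$$

Under the deterministic local alternatives of LAP (Theorem 2.3), the noncentrality matrix of $\mathbf M(f)$ is congruent to the limit of $\sqrt n\,C^TB^TA_p(f)BC$, where
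$$A_p(f)=\frac{-1}{2\pi i}\oint f(z)\{\Theta(z)^{-1}\Sigma_p-zI\}^{-1}dz .$$

**Theorem 3.1.** *Let $\varphi$ range over the nonzero ridge sums that are nonnegative on $[0,\infty)$.*

*(a) $A_p(\varphi^\sharp)$ is nonnegative definite. Hence the test based on $\varphi^\sharp$ has limiting power at least $\alpha$ against each of these alternatives.*

*(b) $\sup_\varphi e_g(\varphi^\sharp)=I(g)$ for every $g$.*

For a polynomial prior $g$, the construction can be carried out from the data.

**Algorithm 3.1.**

1. Choose distinct $\lambda_1,\dots,\lambda_J>0$. Compute $\widehat\Theta_\lambda=\{1-n^{-1}\operatorname{tr}\widehat\Sigma_p(\widehat\Sigma_p+\lambda I)^{-1}\}^{-1}$ and $\hat s_\lambda=\lambda\widehat\Theta_\lambda$.
2. Put $\widehat W_{ij}=(\hat s_{\lambda_i}-\hat s_{\lambda_j})/(\lambda_i-\lambda_j)-1$, using the derivative when $i=j$. Put $\hat v_j=\hat h(-\lambda_j)/\widehat\Theta_{\lambda_j}$, with $\hat h$ from Section 3.2 of LAP.
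3. Maximize $2c^T\hat v-c^T\widehat Wc$ subject to $\sum_jc_j(x+\lambda_j)^{-1}\ge0$ on $[0,\infty)$.
4. Apply the Lawley–Hotelling test with the shrinker $\sum_j\hat c_j\{\widehat\Theta_{\lambda_j}(x+\lambda_j)\}^{-1}$.

The limit of $\widehat W$ is a positive definite Gram matrix, so $\hat c$ converges in probability. The centered statistic is linear in the coefficients. By Slutsky's theorem, the test therefore has the same limiting size and power as the best signed companion on the grid.

## 4 Tests with convex acceptance regions

In this section $\mathbf Z$ is Gaussian, and no rates of convergence are assumed. The residuals can then be represented by a $p\times n$ matrix $\mathbf R$, independent of $\mathbf U$, with i.i.d. $\mathcal N(0,\Sigma_p)$ columns.

Call a test based on $(\mathbf U,\mathbf R)$ *convex* if, for each $\mathbf R$, its acceptance region is convex and symmetric about the origin. This may hold either jointly in $\mathbf U$, or in each column of $\mathbf U$ with the others fixed. The class contains:

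- the Lawley–Hotelling, likelihood ratio and largest root tests with any nonnegative definite weight matrix computed from $\mathbf R$;
- maximum-type tests with a precision matrix estimated from $\mathbf R$;
- any test that rejects when one of several such tests rejects.

Let $r/n\to\nu_1\in(0,\min\{1,\gamma\})$, and put $\nu_2=\gamma-\nu_1$ and $\eta=1-\nu_1$. With $\kappa=1+K^{-1/5}$, let $\mathfrak S_p(K)$ consist of the covariance matrices having $r$ eigenvalues in $[K/\kappa,K\kappa]$ and $p-r$ eigenvalues in $[1/\kappa,\kappa]$.

Power is averaged over the isotropic prior under which the columns of $\mathbf U$ are i.i.d. $\mathcal N(0,\Sigma_p+\theta n^{-1/2}I)$, with $\theta>0$. Put
$$\Psi(e)=\Phi\big(-\xi_\alpha+\theta\sqrt{qe/2}\big),\qquad\mathcal E=\nu_2\eta^2,\qquad\mathcal E_+=\frac{\mathcal E}{1+\nu_1\nu_2/\eta}.$$

**Theorem 4.1.** *For every $\varepsilon>0$ there are $\lambda$ and $K_0$ such that the following holds for $K\ge K_0$.*

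*(a) Every sequence of convex tests with $\limsup_n\sup_{\mathfrak S_p(K)}(\text{size})\le\alpha$ satisfies*
$$\limsup_n\ \inf_{\mathfrak S_p(K)}(\text{power})\le\Psi(\mathcal E_+)+\varepsilon .$$

*(b) Consider the Lawley–Hotelling tests with shrinkers*
$$\frac1{x+\lambda}-\frac1{x+2\lambda}\qquad\text{and}\qquad\frac1{\widehat\Theta_\lambda(x+\lambda)}-\frac1{\widehat\Theta_{2\lambda}(x+2\lambda)}.$$
*Their sizes tend to $\alpha$ uniformly on $\mathfrak S_p(K)$. The lower limits of their minimum powers are at least $\Psi(\mathcal E_+)-\varepsilon$ and $\Psi(\mathcal E)-\varepsilon$, respectively.*

The first shrinker is positive, so $\Psi(\mathcal E_+)$ is the maximin power of convex tests in the limit $K\to\infty$. The second differs only in its coefficients. For any $\gamma>1$, taking $\nu_1$ near one and then choosing $\theta$ makes its power close to one while the maximin power of convex tests is close to $\alpha$.

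**Remark 4.1.** The ratio $\mathcal E/\mathcal E_+$ is the limit of $1+r(p-r)/\{n(n-r)\}$. For $1\ll r\ll n\ll p$ this expression reduces to the factor $1+rp/n^2$ of Wang (2026), although neither theorem contains the other. For $\gamma>1$, we have $\mathcal B\to\eta+\nu_1\nu_2/\eta$ as $K\to\infty$. The coefficient of $\mathcal B$ in Theorem 2.1 therefore cannot be lowered.

**Remark 4.2.** Projecting off estimated factors inflates the residual variance by an amount that grows with the factor scores of $\mathbf U$. An efficient test discounts this inflation, as does the statistic for additional information of Rao (1949). Its rejection probability must then decrease when noise is added to those scores, which convexity forbids. The proof of (a) makes this quantitative.

## 5 Numerical illustration

The table evaluates the limits in Theorem 4.1; it is not a simulation. Here $\alpha=0.05$, and $\theta$ is chosen so that the signed test has power $0.90$.

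| $\gamma$ | 0.5 | 1 | 2 | 2 | 10 | 10 |
|---|---|---|---|---|---|---|
| $\nu_1$ | 0.25 | 0.5 | 0.25 | 0.5 | 0.25 | 0.5 |
| $\mathcal E/\mathcal E_+$ | 1.08 | 1.50 | 1.58 | 2.50 | 4.25 | 10.5 |
| best convex power | 0.88 | 0.77 | 0.75 | 0.58 | 0.41 | 0.23 |

The gap does not need extreme conditioning. For $\nu=9.5\,\delta_1+0.5\,\delta_{100}$, inequality (A.11) below gives $I_+(1)\le0.73$. Choose $\lambda_1,\lambda_2$ with $s_{\lambda_1}=20$ and $s_{\lambda_2}=40$. By (A.8), the signed companion with coefficients $(1,-1)$ has efficiency $1.11$, and the one with coefficients $(1,-1.2)$ has efficiency $1.47$.

## References

Aleksandrov, A. B. (1989). Inner functions and related spaces of pseudocontinuable functions. *Zap. Nauchn. Sem. LOMI* 170.

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6.

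Aoshima, M. and Yata, K. (2018). Two-sample tests for high-dimension, strongly spiked eigenvalue models. *Statist. Sinica* 28.

Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. *Statist. Sinica* 6.

Chen, L. S., Paul, D., Prentice, R. L. and Wang, P. (2011). A regularized Hotelling's $T^2$ test for pathway analysis in proteomic studies. *J. Amer. Statist. Assoc.* 106.

Clark, D. N. (1972). One dimensional perturbations of restricted shifts. *J. Analyse Math.* 25.

Das Gupta, S., Anderson, T. W. and Mudholkar, G. S. (1964). Monotonicity of the power functions of some tests of the multivariate linear hypothesis. *Ann. Math. Statist.* 35.

Ledoit, O. and Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields* 151.

Li, H., Aue, A. and Paul, D. (2020). High-dimensional general linear hypothesis tests via non-linear spectral shrinkage. *Bernoulli* 26. Numbering follows arXiv:1810.02043.

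Rao, C. R. (1949). On some problems arising out of discrimination with multiple characters. *Sankhyā* 9.

Robinson, B. D. and Latimer, V. (2025). Spectrally robust covariance shrinkage for Hotelling's $T^2$ in high dimensions. arXiv:2502.02006.

Robinson, B. D., Malinas, R., Latimer, V., Morrison, B. B. and Hero, A. O. (2022). An improvement on the Hotelling $T^2$ test using the Ledoit-Wolf nonlinear shrinkage estimator. arXiv:2202.12725.

Silverstein, J. W. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.* 54.

Wang, P. (2026). When does covariance adjustment cost power in high-dimensional two-sample mean tests? arXiv:2612.45183.

## Appendix: Proofs

Write $\|\cdot\|$ for the norm of $L^2(F|_{\mathcal O})$ when applied to functions. When $\gamma>1$, put $\bar\gamma=\gamma-1$ and $\omega_0=s_0/\bar\gamma$. Terms with the factor $s_0$ or $\bar\gamma$ are absent when $\gamma\le1$.

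### A.1 Proofs of Lemma 2.1 and Theorem 3.1

The imaginary part of (2.1) gives $\int\tau^2|\tau-s|^{-2}d\nu\le1$ on $\mathbb C^+$. It follows that $s$ is bounded on bounded sets. For $x\in\mathcal O$, the imaginary parts of (2.1) and of (2.1) divided by $s$ give
$$\int\frac{\tau^2\,d\nu}{|\tau-s|^2}=1,\qquad\int\frac{\tau\,d\nu}{|\tau-s|^2}=\frac1\omega .\tag{A.1}$$
In particular $\tau_-\le\omega\le\tau_+$, and $\varphi_g$ is bounded.

The function $s$ maps $\mathbb C^+$ into itself, is negative on $(-\infty,0)$, and satisfies $s(z)/z\to1$ at infinity. Hence, for $\tau\ge0$,
$$\frac1{\tau-s(z)}=\int\frac{\mu_\tau(dx)}{x-z}\tag{A.2}$$
for a probability measure $\mu_\tau$ on $[0,\infty)$. By (2.1), $\int\tau(\tau-s)^{-1}d\nu=1+zw(z)$, that is, $\int\tau\mu_\tau\,d\nu=xF(dx)$. Thus $\mu_\tau$ is carried by $\mathcal O$ for $\nu$-a.e. $\tau$. Stieltjes inversion, and then $z\uparrow0$ in (A.2), give
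$$\mu_\tau(dx)=\frac{\sigma(dx)}{|\tau-s(x)|^2},\qquad\int_{\mathcal O}\frac{\omega\,dF}{|\tau-s|^2}=\frac1{\tau+s_0}.\tag{A.3}$$
These identities also hold for every $\tau$ near an atom of $\nu$. Indeed, $|\tau-s|$ is then bounded below on $\mathbb C^+$, so $\mu_\tau$ is absolutely continuous.

Integrating (A.2) gives $\int g(\tau-s)^{-1}d\nu=\int\varphi_g(x-z)^{-1}d\sigma$, which proves the formula for $D_g$. For $g=\tau^2$ we have $\varphi_g=1$, and (2.1) becomes $s(z)=z-\int\tau\,d\nu+\int(x-z)^{-1}d\sigma$. Hence $\sigma(\mathbb R)=\int\tau^2d\nu$ and
$$\frac{s(z_1)-s(z_2)}{z_1-z_2}-1=\int\frac{d\sigma}{(x-z_1)(x-z_2)},\tag{A.4}$$
which proves the formula for $V$. For a ridge function, $\mathcal T$ is evaluated by the residue at $-\lambda$.

The functions $(x+1)\varphi(x)$, with $\varphi$ a ridge sum, are dense in $C[0,\infty]$, because a signed measure is determined by its Stieltjes transform on an interval. Approximating strictly positive functions shows that every nonnegative continuous function on $\mathcal X$ is a uniform limit of ridge sums that are positive on $[0,\infty)$. Since $\varphi_g\ge0$, the Cauchy–Schwarz inequality now gives both $I(g)=\int\varphi_g^2d\sigma$ and Theorem 3.1(b).

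For Theorem 3.1(a), taking residues gives $A_p(\varphi^\sharp)=\sum_jc_j(\Sigma_p+s_{\lambda_j}I)^{-1}$. By (A.2), its eigenvalue corresponding to an eigenvalue $\tau$ of $\Sigma_p$ is $\int\varphi\,d\mu_\tau\ge0$. ∎

We record two consequences. Put
$$a_g(x)=\int\frac{\tau g(\tau)\,d\nu}{|\tau-s(x)|^2},\qquad h_g=\int\frac{g\,d\nu}{\tau+s_0}.$$
By (A.2) and (A.3),
$$\frac{\Theta(z)}{\tau-s(z)}=\frac1z\Big\{\frac\tau{\tau-s(z)}-1\Big\}=\int\frac{\tau\,\mu_\tau(dx)}{x(x-z)}-\frac{s_0}{(\tau+s_0)z}.$$
Therefore
$$D_g(f)=\int_{\mathcal O}f\,\omega\,a_g\,dF+f(0)s_0h_g .\tag{A.5}$$
For $\gamma>1$, differentiating (2.1) gives $s'(0)=1/(1-b)$. Hence $\int x^{-2}d\sigma=\mathcal B/\bar\gamma$.

### A.2 An upper bound for the variance

The next lemma is a form of the $L^2$ bound for normalized Cauchy transforms (Clark, 1972; Aleksandrov, 1989). We give a direct proof.

**Lemma A.1.** *Put $M_\lambda(x)=\{2\operatorname{Re}s(x)+s_\lambda\}/(x+\lambda)-1$. Then*
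$$\int\frac{\mathcal Tf}{x+\lambda}\,d\sigma=\int_{\mathcal O}f\,\omega M_\lambda\,dF+f(0)s_0\int\frac{d\sigma}{x(x+\lambda)},\tag{A.6}$$
$$V(f)^{1/2}\le3\|f\omega\|+|f(0)|\,s_0\,(\mathcal B/\bar\gamma)^{1/2}.\tag{A.7}$$

*Proof.* By (A.4), the left side of (A.6) is $-(2\pi i)^{-1}\oint fH\,dz$, where
$$H(z)=\Theta(z)\Big\{\frac{s(z)+s_\lambda}{z+\lambda}-1\Big\}.$$
Collapse the contour onto the real line. Away from zero, $\operatorname{Im}H(x)=x^{-1}M_\lambda\operatorname{Im}s=\pi\omega M_\lambda F'(x)$. If $\gamma>1$, the simple pole of $\Theta$ at zero gives the last term of (A.6).

If $\gamma\le1$, write $\beta=\tau/(\tau-s)$. Since $\int|\beta|^2d\nu\le1$, (2.1) gives
$$2\operatorname{Re}(z/s)\ge\int|1-\beta|^2d\nu=|s|^2\int|\tau-s|^{-2}d\nu .$$
Thus $|s|^3=O(|z|)$ and $H(z)=O(|z|^{-2/3})$ near zero, so the origin contributes nothing.

Now let $\varphi=\sum_jc_j(x+\lambda_j)^{-1}$. Then
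$$\sum_jc_jM_{\lambda_j}=2\varphi\operatorname{Re}s+\chi,\qquad\chi=\sum_jc_j\Big(\frac{s_{\lambda_j}}{x+\lambda_j}-1\Big).$$
Since $\int(x+\lambda)^{-1}dF=1/s_\lambda$, partial fractions and (A.4) give
$$\int\chi^2dF=\sum_{i,j}c_ic_j\Big(\frac{s_{\lambda_i}-s_{\lambda_j}}{\lambda_i-\lambda_j}-1\Big)=\int\varphi^2d\sigma .$$
Also $\|\varphi\operatorname{Re}s\|^2\le\int\varphi^2d\sigma$. Hence $\|\sum_jc_jM_{\lambda_j}\|\le3(\int\varphi^2d\sigma)^{1/2}$. Apply the Cauchy–Schwarz inequality in (A.6) and take the supremum over $\varphi$ with $\int\varphi^2d\sigma=1$. ∎

By (A.5) and (A.7), $D_g$ and $V$ are continuous in the supremum norm on $\mathcal X$.

### A.3 Gaussian limits without rates

The following version of known ridge asymptotics (Chen et al., 2011; LAP) is needed for uniformity in Section 4. Write $\Theta_j=\Theta_{\lambda_j}$ and $s_j=s_{\lambda_j}$. For $f=\sum_jc_j\{\Theta_j(x+\lambda_j)\}^{-1}$, Lemma 2.1, (A.4) and (2.1) give
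$$D_1(f)=\sum_jc_j\int\frac{d\nu}{\tau+s_j},\qquad V(f)=\sum_{i,j}\frac{c_ic_jb_{ij}}{1-b_{ij}},\qquad b_{ij}=\int\frac{\tau^2\,d\nu}{(\tau+s_i)(\tau+s_j)}.\tag{A.8}$$

**Lemma A.2.** *Let $\mathbf Z$ be Gaussian and $p/n\to\gamma$. Suppose the spectra of $\Sigma_p$ lie in a fixed compact subset of $(0,\infty)$ and converge weakly to $L$.*

*(a) For ridge sums, $n^{-1}\operatorname{tr}\{f_1(\widehat\Sigma_p)\Sigma_pf_2(\widehat\Sigma_p)\Sigma_p\}\to V(f_1,f_2)$ in probability.*

*(b) Under the alternative of Section 4, with $\theta\ge0$, the standardized Lawley–Hotelling statistic of a nonzero ridge sum $f$ converges to $\mathcal N\big(\theta\sqrt{q/2}\,D_1(f)/V(f)^{1/2},1\big)$. The coefficients of $f$ may be replaced by consistent estimators computed from $\widehat\Sigma_p$.*

*Proof.* Put $A_j=(\widehat\Sigma_p+\lambda_jI)^{-1}$, $u_j=n^{-1}\operatorname{tr}\Sigma_pA_j$ and $v_j=n^{-1}\operatorname{tr}\widehat\Sigma_pA_j$. Thus $\widehat\Theta_j=(1-v_j)^{-1}$, which converges to $\Theta_j$.

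By the Gaussian Poincaré inequality, $u_j$ and $v_j$ have variances $O(n^{-2})$. Gaussian integration by parts gives
$$\mathbb Ev_j=\mathbb E\,u_j(1-v_j)-n^{-2}\,\mathbb E\operatorname{tr}(\Sigma_pA_j\widehat\Sigma_pA_j).$$
Hence $u_j=\widehat\Theta_j-1+O_P(n^{-1})$, and $\widehat\Theta_j-1$ is the centering used by LAP.

Expand $\widehat\Sigma_p$ over the columns of $\mathbf R$. The Sherman–Morrison formula and concentration of quadratic forms give
$$n^{-1}\operatorname{tr}(\Sigma_pA_i\widehat\Sigma_pA_j)=(\Theta_i\Theta_j)^{-1}n^{-1}\operatorname{tr}(A_j\Sigma_pA_i\Sigma_p)+o_P(1).$$
By partial fractions, the left side tends to $(s_i-s_j)/(\lambda_i-\lambda_j)-1$. The case $i=j$ follows by equicontinuity in $\lambda_j$. This proves (a).

Given $\widehat\Sigma_p$, the statistic $\sqrt n\operatorname{tr}\mathbf M(f)$ is a Gaussian quadratic form whose weights are $O_P(n^{-1/2})$. After centering, its conditional mean is $q\theta n^{-1}\operatorname{tr}f(\widehat\Sigma_p)+o_P(1)\to q\theta D_1(f)$. Its conditional variance tends to $2qV(f)$, as does the plug-in estimate of that variance. Lyapunov's theorem gives (b). ∎

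By uniform approximation, part (a) extends to all shrinkers.

### A.4 Proof of Theorem 2.1

**Step 1: $\omega$ increases with $|s|$.** By (A.1), $\pi_x(d\tau)=\tau^2|\tau-s(x)|^{-2}\nu(d\tau)$ is a probability measure, and $\int\tau^{-1}d\pi_x=1/\omega(x)$. Suppose $|s(x)|\le|s(y)|$. The density of $\pi_x-\pi_y$ has the sign of
$$|s(y)|^2-|s(x)|^2-2\tau\operatorname{Re}\{s(y)-s(x)\},$$
which is affine in $\tau$ and nonnegative at $\tau=0$. The total mass is zero. So either $\pi_x=\pi_y$, or the sign changes once, from positive to negative, at some $\tau_*>0$. In the latter case $\int(\tau^{-1}-\tau_*^{-1})\,d(\pi_x-\pi_y)\ge0$. Hence $\omega(x)\le\omega(y)$.

For $\gamma>1$, the probability measure $\pi_0=\tau(\tau+s_0)^{-1}\nu$ has $\int\tau^{-1}d\pi_0=1/\omega_0$. Moreover,
$$\pi_0-\pi_x=\frac{\tau\{|s|^2-\tau(2\operatorname{Re}s+s_0)\}}{(\tau+s_0)|\tau-s|^2}\,\nu .\tag{A.9}$$
The same argument gives $\omega\ge\omega_0$ on $\mathcal O$.

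**Step 2: an upper bound for $I(g)$.** We claim that
$$I(g)\le\|a_g\|^2+\bar\gamma h_g^2.\tag{A.10}$$
By Lemma 2.1,
$$I(g)-\|a_g\|^2=\iint g(\tau)g(\tau')\Big(\int_{\mathcal O}N\,dF\Big)d\nu(\tau)\,d\nu(\tau'),\qquad N=\frac{|s|^2-\tau\tau'}{|\tau-s|^2|\tau'-s|^2}.$$
Now $(\tau'-\tau)N=\tau'|\tau'-s|^{-2}-\tau|\tau-s|^{-2}$. For $\tau\ne\tau'$, (A.3) therefore gives
$$\int_{\mathcal O}\omega N\,dF=\frac{s_0}{(\tau+s_0)(\tau'+s_0)}.$$
At an atom of $\nu$, this extends to $\tau'=\tau$ by bounded convergence. It thus holds for $\nu\otimes\nu$-almost every pair.

By Step 1 there is $\omega_*\ge\inf_{\mathcal O}\omega$ such that $\omega\ge\omega_*$ where $N>0$ and $\omega\le\omega_*$ where $N<0$. Then $N\le\omega N/\omega_*$ everywhere. So $\int N\,dF\le0$ if $\gamma\le1$, and $\int N\,dF\le\bar\gamma/\{(\tau+s_0)(\tau'+s_0)\}$ if $\gamma>1$. Since $g\ge0$, (A.10) follows.

**Step 3: lower bounds for $I_+(g)$.** The function $a_g/\omega$ is bounded and nonnegative. Choose polynomials $f_j>0$ on $\mathcal X$ with $f_j(0)\to0$ and $\|f_j\omega-a_g\|\to0$. By (A.5) and (A.7),
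$$I_+(g)\ge\|a_g\|^2/9 .$$
If $\gamma>1$, then $e_g\{(x+\lambda)^{-1}\}\to h_g^2/\int x^{-2}d\sigma$ as $\lambda\downarrow0$. Hence also $I_+(g)\ge\bar\gamma h_g^2/\mathcal B$. Together with (A.10), these inequalities give the bounds $9$ and $9+\mathcal B$.

**Step 4: the case $\gamma<1$.** Let $x_i$ be the eigenvalues of $\widehat\Sigma_p$, and let $\Sigma_{ij}$ be the entries of $\Sigma_p$ in the corresponding eigenbasis. The inequality of arithmetic and geometric means gives
$$\sum_{i,j}f(x_i)f(x_j)\Sigma_{ij}^2\le\sum_{i,j}f(x_i)^2\,\frac{x_i+\lambda}{x_j+\lambda}\,\Sigma_{ij}^2 .$$
By Lemma A.2(a) and (A.6),
$$V(f)\le V\big((x+\lambda)f^2,(x+\lambda)^{-1}\big)=\Theta_\lambda\int_{\mathcal O}f^2\omega\,(2\operatorname{Re}s-x+s_\lambda-\lambda)\,dF .$$
We have $2\operatorname{Re}s-x\le\omega$, and $\Theta_\lambda\to(1-\gamma)^{-1}$ as $\lambda\downarrow0$. Thus $V(f)\le(1-\gamma)^{-1}\|f\omega\|^2$, and this constant may replace $9$ in Step 3. ∎

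### A.5 Proof of Theorem 4.1

**Part (b).** Any sequence in $\mathfrak S_p(K)$ has a subsequence to which Lemma A.2 applies. It therefore suffices to evaluate (A.8), with $\lambda_1=\lambda$ and $\lambda_2=2\lambda$.

Let $K\to\infty$. Uniformly over the possible limits $L$, $s_j$ tends to the positive root of $\lambda_j/s+\nu_2/(1+s)=\eta$. With $u_j=(1+s_j)^{-1}$, the limiting values are
$$\Theta_j^{-1}=\eta-\nu_2u_j,\qquad D_1(f)=\nu_2\sum_jc_ju_j,\qquad b_{ij}=\nu_1+\nu_2u_iu_j .$$
As $\lambda\to\infty$ we have $u_j\sim\eta/\lambda_j$. For bounded coefficients,
$$V(f)=\frac{\nu_1}\eta\Big(\sum_jc_j\Big)^2+\frac{\nu_2}{\eta^2}\Big(\sum_jc_ju_j\Big)^2+O(\lambda^{-4}).$$
The signed shrinker has $c=(1,-1)$, so its efficiency tends to $\mathcal E$. The positive shrinker has $c=(\Theta_1,-\Theta_2)$. For it, $\sum c_j\sim\nu_2(u_1-u_2)/\eta^2$ and $\sum c_ju_j\sim(u_1-u_2)/\eta$, so its efficiency tends to $\mathcal E_+$.

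**Part (a).** Let $\Gamma$ be a $(p-r)\times r$ matrix with i.i.d. $\mathcal N(0,n^{-1}K^{-1/2})$ entries, and put
$$\Lambda=\begin{pmatrix}I&0\\\Gamma&I\end{pmatrix},\qquad\Sigma_\Gamma=\Lambda\begin{pmatrix}KI_r&0\\0&I\end{pmatrix}\Lambda^T .$$
With probability tending to one, $\|\Gamma\|\le2\sqrt\gamma K^{-1/4}$. For large $K$ this event implies $\|\Lambda^{\pm1}\|^2\le\kappa$. Hence $\Sigma_\Gamma\in\mathfrak S_p(K)$ and $I\preceq\kappa\Lambda\Lambda^T$. We prove the stronger statement that the bound holds when size and power are both averaged over $\Gamma$.

*The null law.* Split $\mathbf R$ and $\mathbf U$ into their first $r$ and last $p-r$ rows. Put
$$G=\{(nK)^{-1}\mathbf R_1\mathbf R_1^T+K^{-1/2}I\}^{-1},\qquad\widehat\Gamma=(nK)^{-1}\mathbf R_2\mathbf R_1^TG .$$
Given $\mathbf R$, the rows of $\Gamma-\widehat\Gamma$ are i.i.d. $\mathcal N(0,G/(nK))$. Define $\mathbf v=K^{-1/2}\mathbf U_1$ and $\mathbf e=\mathbf U_2-\widehat\Gamma\mathbf U_1$. Under the averaged null law $P_n$, $\mathbf v$ is standard Gaussian and independent of $\mathbf R$. Given $(\mathbf R,\mathbf v)$, the rows of $\mathbf e$ are i.i.d. $\mathcal N(0,I_q+n^{-1}\mathbf v^TG\mathbf v)$.

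Let $\zeta_j=\lim n^{-1}\operatorname{tr}G^j$. By the inverse moments of the Marčenko–Pastur law, $\zeta_1\to\nu_1/\eta$ and $\zeta_2\to\nu_1/\eta^3$ as $K\to\infty$.

*Enlarging the alternative.* Anderson (1955) showed that increasing the covariance of a centered Gaussian vector cannot increase the probability of a convex symmetric set. We apply this twice, conditionally on $(\Gamma,\mathbf R)$, and one column at a time if necessary.

First, put $\theta'=\kappa\theta n^{-1/2}$ and replace the column covariance of $\mathbf U$ by $\Sigma_\Gamma+\theta'\Lambda\Lambda^T$. Call the resulting scores $\mathbf v_0$. Second, fix $t\ge0$ and add $\sqrt K\,\mathbf w$ to $\mathbf U_1$ and $\sqrt K\,\widehat\Gamma\mathbf w$ to $\mathbf U_2$. Here $\mathbf w$ has conditionally independent $\mathcal N(0,tn^{-1/2}G)$ columns. These two changes lower the average power of a convex test by at most $o(1)$.

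The second change leaves $\mathbf e$ fixed and gives $\mathbf v=\mathbf v_0+\mathbf w$. Given $\mathbf R$, the columns of $\mathbf v$ are i.i.d. $\mathcal N(0,I+n^{-1/2}J)$, with $J=(\kappa\theta/K)I+tG$. Given $(\mathbf R,\mathbf v_0,\mathbf w)$, the rows of $\mathbf e$ have covariance $(1+\theta')I_q+n^{-1}\mathbf v_0^TG\mathbf v_0$.

Since $\|G\|\le\sqrt K$, we have $n^{-1}\mathbf v_0^TG\mathbf w=O_P(n^{-3/4})$ and $n^{-1}\mathbf w^TG\mathbf w=t\zeta_2n^{-1/2}I_q+o_P(n^{-1/2})$. The row covariance of $\mathbf e$ is therefore
$$I_q+n^{-1}\mathbf v^TG\mathbf v+n^{-1/2}(\kappa\theta-t\zeta_2)I_q+o_P(n^{-1/2}).$$
Dropping the remainder changes the conditional law of the $p-r$ rows by $o_P(1)$ in Kullback–Leibler divergence. It thus changes the joint law by $o(1)$ in total variation. Call the resulting law $Q_n$.

*The likelihood ratio.* The variable $\log dQ_n/dP_n$ is a sum of two Gaussian scale log likelihood ratios, one for $\mathbf v$ given $\mathbf R$ and one for $\mathbf e$ given $(\mathbf R,\mathbf v)$. Also $n^{-1}\mathbf v^TG\mathbf v\to\zeta_1I_q$. Expand each to second order and apply the conditional central limit theorem. Under $P_n$ the sum converges to $\mathcal N(-\varsigma^2/2,\varsigma^2)$, where
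$$\varsigma^2=\frac q2\Big\{\lim n^{-1}\operatorname{tr}J^2+\frac{\nu_2(\kappa\theta-t\zeta_2)^2}{(1+\zeta_1)^2}\Big\}.$$
By the Neyman–Pearson lemma and Le Cam's third lemma, the limiting power is at most $\Phi(-\xi_\alpha+\varsigma)$.

Put $y=t\nu_1/\eta^3$. As $K\to\infty$, the braces tend to $y^2\eta^3/\nu_1+\nu_2\eta^2(\theta-y)^2$. The minimum over $y\ge0$ is $\theta^2\mathcal E_+$. The minimizing $t$ depends neither on $K$ nor on the test. ∎

### A.6 Proof of Theorem 2.2

**Part (a).** The upper bound is Theorem 2.1. For the lower bound, the singular value decomposition of $\Gamma$ reduces $\Sigma_\Gamma$ to blocks of size at most two. Its spectral distribution therefore converges to a nonrandom law $L_K$.

A ridge sum $f$ that is positive on $[0,\infty)$ gives a convex test. By Lemma A.2, its averaged size and power tend to $\alpha$ and $\Psi\{e_1(f)\}$, computed under $L_K$. Such sums are dense among nonnegative shrinkers. Section A.5 thus gives
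$$\limsup_{K\to\infty}I_+(1)\le\mathcal E_+,\qquad\liminf_{K\to\infty}I(1)\ge\mathcal E .$$
It remains to maximize $1+\nu_1(\gamma-\nu_1)/(1-\nu_1)$ over $\nu_1\in(0,\gamma)$. The supremum is $1+(1-\sqrt{1-\gamma})^2$.

**Part (b), upper bound.** Rescale so that $L$ is supported in $[1,K]$. Put $\beta=\tau/(\tau+s_0)$ and $v=\int\beta(1-\beta)\,d\nu=1-b$. Then $\int\beta^2d\nu=1-v$ and $\int(1-\beta)^2d\nu=\bar\gamma-v$. Divide $(K+1)\tau\ge\tau^2+K$ by $(\tau+s_0)^2$ and integrate:
$$(K+1)v\ge s_0(1-v)+K(\bar\gamma-v)/s_0\ge2\sqrt{K(1-v)(\bar\gamma-v)}.$$
Since $\mathcal B=\bar\gamma(1-v)/v$, this rearranges to $(\mathcal B-1)(\mathcal B+\bar\gamma)\le\bar\gamma(K-1)^2/(4K)$. Hence $\mathcal B\le1+\frac12\sqrt{\bar\gamma K}$, and Theorem 2.1 applies.

**Part (b), lower bound.** Take $\nu=\nu_1\delta_K+\nu_2\delta_1$, with $\nu_1=1-\eta$ and $\nu_2=\bar\gamma+\eta$. We first bound $I_+(1)$ from above.

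Put $\bar F=F|_{\mathcal O}+\bar\gamma\delta_0$ and $\omega(0)=\omega_0$. The measures $\rho_x=\omega(x)\tau^{-1}\pi_x$, including the one at $x=0$, are probability measures on $\{1,K\}$ with mean $\omega(x)$. By (A.5), $D_g(f)=\int f\,g(\omega)\,d\bar F$ for affine $g$.

On $\{1,K\}$ we have
$$\frac1{\tau+s_0}=\frac{K+1+s_0-\tau}{(K+s_0)(1+s_0)},\qquad\frac\tau{\tau+s_0}=\frac{K+s_0\tau}{(K+s_0)(1+s_0)}.$$
Because (A.9) has total mass zero,
$$M_0(x)=\omega\,\frac{\int(\tau+s_0)^{-1}d\rho_x}{\int\tau(\tau+s_0)^{-1}d\rho_x}-1=\ell(\omega),\qquad\ell(u)=\frac{(u-1)(K-u)}{K+s_0u}.$$
Similarly $1-b=\bar\gamma\int\tau(\tau+s_0)^{-1}d\rho_0$, which gives $\mathcal B=1+\bar\gamma\ell(\omega_0)$. For $f\ge0$, letting $\lambda\downarrow0$ in (A.6) yields
$$\int f\,\omega\,\ell(\omega)\,d\bar F\le\int x^{-1}\mathcal Tf\,d\sigma\le\{V(f)\mathcal B/\bar\gamma\}^{1/2}.$$

Write $1=g_1+g_2$, with $g_1=(K-\tau)/(K-1)$. The function $u\ell(u)/(K-u)$ is increasing on $[1,K)$, and $\omega\ge\omega_0$. The last display therefore bounds $D_{g_1}(f)$. For $g_2$, (A.1) gives $\varphi_{g_2}\le K^{-2}$, while $\sigma(\mathbb R)\le\gamma K^2$. Hence $D_{g_2}(f)\le\{\gamma V(f)\}^{1/2}/K$. Adding the two bounds,
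$$I_+(1)^{1/2}\le\frac{K+s_0\omega_0}{(K-1)\,\omega_0(\omega_0-1)}\Big(\frac{\mathcal B}{\bar\gamma}\Big)^{1/2}+\frac{\sqrt\gamma}K .\tag{A.11}$$

Now fix $y\in(0,1)$, take $\eta=(y^{-1}-y)\sqrt{\bar\gamma/K}$, and let $K\to\infty$. The equation for $s_0$ reads $\nu_2/(1+s_0)=\eta+\nu_1s_0/(K+s_0)$, so $s_0\sim y\sqrt{\bar\gamma K}$. It follows that $\eta\sim(1-y^2)/\omega_0$ and $\mathcal B/\bar\gamma\sim\omega_0/(1+y^2)$. By (A.11),
$$I_+(1)\le\{1+o(1)\}(1+y^2)\,\omega_0^{-3}.$$

To bound $I(1)$ from below, write (2.1) as
$$z=\eta s+\nu_2+\frac{\nu_2}{s-1}-\frac{\nu_1s^2}{K-s}.$$
Substitute $s=1+R\zeta$ and $z=\eta+\nu_2+\eta Rt$, where $R=(\nu_2/\eta)^{1/2}\asymp K^{1/4}$. The equation becomes $t=\zeta+\zeta^{-1}+O(K^{-1/4})$, locally uniformly in $\zeta\ne0$. For $t\in(-2,2)$, Hurwitz's theorem gives a root converging to $(t+i\sqrt{4-t^2})/2$.

A root of (2.1) in $\mathbb C^+$ at a real point $x$ equals $s(x)$. This follows from the open mapping theorem, uniqueness for $z\in\mathbb C^+$, and continuity. Since $\varphi_1\ge\nu_2|s-1|^{-2}$ and $d\sigma=\pi^{-1}\operatorname{Im}s\,dx$, Fatou's lemma gives
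$$\liminf\frac{I(1)}{\nu_2\eta^2}\ge\frac1{2\pi}\int_{-2}^2\sqrt{4-t^2}\,dt=1 .$$
Combining the two estimates,
$$\liminf_{K\to\infty}\frac{I(1)}{I_+(1)\sqrt{\bar\gamma K}}\ge\frac{y(1-y^2)^2}{1+y^2}.$$
At $y=2/5$ the right side is $882/3625>0.24$. ∎
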